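# A Tight Quadratic Lower Bound for Parameterized Differential Dynamic Programming with iLQR Derivatives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameterized Differential Dynamic Programming (PDDP) optimizes controls together with time-invariant parameters, such as the durations of the modes of a hybrid system. It is implemented with iLQR derivatives, which omit the second derivatives of the dynamics. This paper determines the price of that omission for single-mode linear-quadratic problems with free duration and exactly integrated dynamics. The main example is a planar oscillator with $T$ timesteps and frequency proportional to $T$. Its cost has one stationary point, and its value function is well conditioned uniformly in $T$. From every initialization of bounded cost, PDDP with a fixed Armijo constant needs $\Omega(T^2)$ iterations to change the duration by a constant, whatever the update schedule, damping and regularization. Without state regularization, the bound persists even if the exact curvature of the value function is supplied. The alternating scheme attains the bound, and restoring the omitted derivatives makes its iteration count independent of $T$. For general linear systems, in the limit of fine grids, an upper bound on the local slowdown of the suitably regularized alternating scheme is proven and shown to be sharp. In the same limit, the slowdown grows exponentially with the optimal duration for every stabilizable system with a nonzero input matrix, a positive definite state cost and a generic initial state.**

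## I. Introduction

Many trajectory optimization problems leave the duration of a maneuver, or of each of its phases, to the optimizer. The usual treatment rescales time so that each duration becomes a constant parameter of the dynamics [1]. Li and Wensing [2] combined this switching time optimization (STO) with Differential Dynamic Programming (DDP) [3], updating the durations after the controls have converged. Oshin et al. [4] generalized that method, which they call STO-DDP, to Parameterized DDP (PDDP). PDDP corrects the controls through a feedback gain on the parameter update, so controls and parameters can be updated simultaneously or in alternation.

In [4] the parameter update is interpreted as a Newton step on the value function, and a quadratic rate is inferred. However, both [2] and [4] follow the iterative Linear-Quadratic Regulator (iLQR) [5] in dropping the second derivatives of the dynamics. It is well known that this generally makes convergence linear. The closest quantitative result is due to Baumgärtner et al. [6], who characterize the local rate of full-step iLQR for convex stage costs by two matrix inequalities. Global guarantees exist for regularized iLQR with surjective linearized dynamics [7] and for a filter variant of DDP [8]. Recent work argues that iLQR is preferable to full DDP far from a solution [9]. Slow examples for Newton-type methods are known on specially constructed nonconvex functions [10].

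For free durations, Stachowicz and Theodorou [11] note that optimizing the timestep can be slow and sensitive to its initial value. They select a discrete horizon instead, and bilevel [12] and Newton-type [13] alternatives also exist. These works do not quantify how slow PDDP can be on such problems, or whether a better schedule, line search or regularization can repair it. This paper answers both questions for one linear mode with quadratic costs and exact integration.

Four results are established:

1. On a planar oscillator of large frequency $\omega$, every variant of PDDP with a fixed Armijo constant needs $\Omega(\omega^2)$ iterations to move the duration by a constant, from every initialization of bounded cost. With a fixed number of timesteps per revolution this is $\Omega(T^2)$.
2. The alternating scheme attains this bound. Its iteration count becomes independent of $\omega$ if the omitted derivatives are restored, or if the parameter feedback is deleted and unit curvature is used.
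3. In the limit of fine grids, the local slowdown of the suitably regularized alternating scheme is bounded for every linear system in terms of two dimensionless quantities. The oscillator attains the bound in both.
4. In the same limit, the local slowdown is exponential in the optimal duration for every stabilizable system with a nonzero input matrix and a positive definite state cost, from all initial states outside a proper subspace.

Section II proves the first two results and Section III the last two. Section IV lists open questions, and the proofs are collected in the Appendix.

## II. A Lower Bound for Parameterized Differential Dynamic Programming

### A. Problem Formulation

The system $\dot x=Ax+Bu$, with $x\in\mathbb R^{n_x}$, starts at a given $x_1$ and runs for a duration $\theta$ in an interval $\mathcal I\subset(0,\infty)$. The control is constant on each of $T$ equal timesteps. With $h=1/T$,

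$$x_{t+1}=F(x_t,u_t;\theta)=e^{\theta hA}x_t+\int_0^{\theta h}e^{sA}\,ds\;Bu_t. \tag{1}$$

This is the flow that the integration substeps of [4] approximate. The cost is $\mathcal J=\sum_{t=1}^T\mathcal L(x_t,u_t;\theta)+\phi(x_{T+1})$, where

$$\mathcal L=\theta h\left(c+\tfrac12x^\top Wx+\tfrac12|u|^2\right),\qquad \phi=\tfrac12w|x|^2, \tag{2}$$

with $W\succeq0$ and $c,w\ge0$. This is the STO problem of [4] with one mode.

For fixed $\theta$ the problem is a linear-quadratic regulator. Its optimal cost is denoted by $v(\theta)$, its optimal feedback by $u=\bar K_t(\theta)x$, and the Hessian of its cost-to-go by $P_t(\theta)$. Let

$$R_t(\theta)=\theta hI+(F^u)^\top P_{t+1}F^u.$$

Superscripts denote partial derivatives, and primes denote derivatives of functions of one variable. For a sequence, $\|a\|^2=h\sum_{t=1}^T|a_t|^2$. For a vector, $|a|_R^2=a^\top Ra$.

### B. The Algorithm and Its Variants

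The backward pass of PDDP starts from the derivatives of $V_{T+1}=\phi$. At time $t$ it builds a quadratic model $Q_t$ in $(\delta x,\delta u,\delta\theta)$ from the model $V_{t+1}$ in $(\delta x,\delta\theta)$:

$$\nabla Q_t=\nabla\mathcal L_t+Z_t^\top\nabla V_{t+1},\qquad \nabla^2Q_t=\nabla^2\mathcal L_t+Z_t^\top\nabla^2V_{t+1}Z_t,\qquad Z_t=\begin{bmatrix}F^x&F^u&F^\theta_t\\0&0&1\end{bmatrix}. \tag{3}$$

The full second-order method would add $V^x_{t+1}\cdot\nabla^2F$ to the Hessian. The gains are

$$(k_t,K_t,M_t)=-(Q_t^{uu})^{-1}(Q_t^u,Q_t^{ux},Q_t^{u\theta}),$$

and $V_t$ is obtained by substituting $\delta u=k_t+K_t\delta x+M_t\delta\theta$ into $Q_t$. The forward pass simulates (1) with duration $\theta+\delta\theta$ and controls

$$u_t^+=u_t+\epsilon k_t+K_t(x_t^+-x_t)+M_t\delta\theta. \tag{4}$$

There are two regularization weights $\mu,\nu\ge0$. Following [14], $V^{xx}_{t+1}$ is replaced by $V^{xx}_{t+1}+\mu I$ when the gains are computed. The results below hold whether or not this term is also kept in the substitution that defines $V_t$. The proposed parameter step is

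$$m=-V_1^\theta/(V_1^{\theta\theta}+\nu),$$

where the denominator must be positive.

Let $\lambda_t=(Q^u_t)^\top(Q^{uu}_t)^{-1}Q^u_t$, and fix an Armijo constant $\kappa\in(0,1)$. A step is accepted when

$$\mathcal J^+\le\mathcal J-\kappa\Pi,\qquad \Pi=\epsilon\sum_{t=1}^T\lambda_t-V_1^\theta\,\delta\theta. \tag{5}$$

For $\delta\theta=\epsilon m$ this is the line search test of [4].

An iteration is called **admissible** if $\epsilon\in[0,1]$, $\theta+\delta\theta\in\mathcal I$, the test (5) holds, and the iteration has one of two types:

- **(A)** The weights $\mu,\nu$ are arbitrary, and $\delta\theta=\epsilon_\theta m$ for some $\epsilon_\theta\in[0,1]$.
- **(B)** The weight $\mu$ is zero, and $\delta\theta$ is any number with $V_1^\theta\delta\theta\le0$.

All choices may change at every iteration and may use full knowledge of the problem. Type (A) contains the simultaneous, alternating and STO-DDP schedules, as well as clipping to $\mathcal I$. Type (B) also allows $V_1^{\theta\theta}$ to be replaced by any positive number, such as a quasi-Newton estimate or the exact curvature $v''$.

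### C. Convergence Analysis

The main result of this subsection is Theorem 1. The first two lemmas hold for every problem of the form (1)–(2). They express an iteration through the deviation from the optimal feedback,

$$e_t=u_t-\bar K_t(\theta)x_t.$$

**Lemma 1.** *Every trajectory satisfies*

$$\mathcal J=v(\theta)+\tfrac12\sum_t|e_t|^2_{R_t(\theta)}. \tag{6}$$

*If $\mu=0$, then $V_t^{xx}=P_t$, $Q_t^{uu}=R_t$, $K_t=\bar K_t$ and $k_t=-e_t$. Moreover,*

$$e_t^+=(1-\epsilon)e_t+M_t\delta\theta-\big(\bar K_t(\theta+\delta\theta)-\bar K_t(\theta)\big)x_t^+, \tag{7}$$

$$V_1^\theta=v'+\sum_t\Big(\tfrac12e_t^\top R_t'e_t+e_t^\top R_t(M_t-\bar K_t'x_t)\Big). \tag{8}$$

*Proof.* See Appendix A. ∎

For a control variation $\eta$, let $\xi_1=0$ and $\xi_{t+1}=F^x\xi_t+F^u\eta_t+F^\theta_t$. Define

$$G(\eta)=h\sum_t\Big(\theta\big(\xi_t^\top W\xi_t+|\eta_t|^2\big)+2\big(x_t^\top W\xi_t+u_t^\top\eta_t\big)\Big)+w|\xi_{T+1}|^2.$$

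**Lemma 2.** *For every $\mu\ge0$, one has $\lambda_t\ge0$ and $V_1^{\theta\theta}\ge\min G$. If $\mu=0$, then for every $\eta$,*

$$G(\eta)=V_1^{\theta\theta}+\sum_t|\eta_t-K_t\xi_t-M_t|^2_{R_t}, \tag{9}$$

*and in particular $V_1^{\theta\theta}=\min G$.*

*Proof.* See Appendix B. ∎

To define the example, identify $\mathbb R^2$ with $\mathbb C$. The **oscillator problem** is

$$\dot x=i\omega x+u,\qquad x_1=1,\qquad W=I,\qquad w=2,\qquad c=\tfrac1{10},\qquad \mathcal I=[\tfrac12,2], \tag{10}$$

with $\omega\ge1$ and $T\ge2\omega$. The drift therefore turns the state by at most one radian per timestep. These dynamics describe the transverse angular velocity of a spinning axisymmetric body, a classical norm-invariant system [15]. The next lemma shows that the problem is well behaved uniformly in $\omega$.

**Lemma 3.** *For the oscillator problem, $P_t=p_tI$ and $R_t=h\gamma_tI$, with $1\le p_t\le4$ and $\frac12\le\gamma_t\le10$. The functions $v$, $\gamma_t$ and $\bar K_t$ are bounded in $C^2(\mathcal I)$ by an absolute constant.*

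*There is also an absolute constant $C_0\ge2$ such that, for $T\ge C_0\omega$, one has $v''\ge1/100$ on $\mathcal I$ and the minimizer $\theta^*$ of $v$ lies in $(0.9,1.1)$. In that case $\mathcal J$ has exactly one stationary point.*

*Proof.* See Appendix C. ∎

The true parameter gain $\bar K_t'x_t$ and the true curvature $v''$ are thus bounded. Their iLQR counterparts grow with $\omega$.

**Lemma 4.** *For every $\bar J>0$ there are $\omega_0$ and $C$ such that, for $\omega\ge\omega_0$, every trajectory of the oscillator problem with $\mathcal J\le\bar J$ satisfies*

$$\omega^2/C\le\min G\le C\omega^2,\qquad\text{and, if }\mu=0,\qquad \omega/C\le\|M\|\le C\omega.$$

*Proof.* See Appendix D. ∎

*Remark 1.* Lengthening the maneuver by $\delta\theta$ rotates the state by an angle of order $\omega\,\delta\theta$, and the cost is invariant under rotation. The linearized model replaces the rotation by a displacement along the tangent to the circle, which increases $|x|^2$. The gain $M_t$ then spends real control effort to cancel a harmless motion.

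The lower bound follows by showing that every parameter step must be paid for by a decrease in cost. Summing such inequalities is the "improve or localize" argument of [16].

**Theorem 1.** *For every $\bar J>0$ there are $\omega_0$ and $C$, depending only on $\bar J$, with the following property. Consider the oscillator problem with $\omega\ge\omega_0$ and $T\ge2\omega$. After $k$ admissible iterations from any initialization with $\mathcal J\le\bar J$,*

$$|\theta^{(k)}-\theta^{(0)}|\le C\left(\frac1\omega\sqrt{\frac k\kappa}+\frac k{\omega^2}\right). \tag{11}$$

*In particular, for $T=\lceil C_0\omega\rceil$, halving an initial error $d=|\theta^{(0)}-\theta^*|$ takes $\Omega(\kappa d^2T^2)$ iterations.*

*Proof.* See Appendix E. ∎

*Remark 2.* The value $\bar J=3$ covers zero initial controls and optimal initial controls, for every $\theta^{(0)}\in\mathcal I$. After $o(T^2)$ iterations with fixed $\kappa$, all such runs are still within $o(1)$ of their initial durations. Final durations that depend on the initial guess therefore need not indicate local minima. No claim is made here about the cause of the spread reported in the nonlinear experiments of [4].

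### D. Algorithm Design

In the rest of the paper $\mu=0$, which suffices because $Q_t^{uu}=R_t\succ0$. By Lemma 1, a full control step ($\epsilon=1$, $\delta\theta=0$) makes the controls optimal for the current duration, and it passes (5) when $\kappa\le\frac12$.

A **cycle** is a full control step followed by a parameter step ($\epsilon=0$). On linear-quadratic problems, the alternating scheme and STO-DDP both consist of cycles. In a **backtracking cycle**, $m$ is computed with $\nu=0$ and clipped so that $\theta+m\in\mathcal I$. It is then multiplied by the first of $1,\rho,\rho^2,\dots$ for which (5) holds.

**Theorem 2.** *Fix $\kappa\in(0,\frac12]$ and $\rho\in(0,1)$. There are $\omega_0$ and $C$, depending only on $\kappa$ and $\rho$, such that the following hold for the oscillator problem with $\omega\ge\omega_0$, $T\ge C_0\omega$ and $\mu=0$.*

1. *Every cycle whose parameter step does not increase the cost satisfies $|\delta\theta|\le C\omega^{-2}|\theta-\theta^*|$, however $\delta\theta$ is chosen.*
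2. *Every backtracking cycle multiplies $v(\theta)-v(\theta^*)$ by at most $1-1/(C\omega^2)$.*
3. *This factor improves to $1-1/C$ if the second derivatives of $F$ are restored in (3). It also improves to $1-1/C$ if, after the backward pass, every $M_t$ is replaced by $0$ and $V_1^{\theta\theta}$ by $1$.*

*Proof.* See Appendix F. ∎

Reducing the parameter error by a factor $D\ge2$ thus takes $\Theta(\omega^2\log D)$ backtracking cycles with iLQR derivatives, and $O(\log D)$ after either modification. Part 1 uses only monotonicity, so a small Armijo constant does not help. It also shows that correcting the curvature is useless unless the gain $M_t$ is changed as well.

*Remark 3.* For (1), the omitted derivatives are $F^{x\theta}=hAF^x$, $F^{u\theta}=hF^xB$ and $F^{\theta\theta}=hAF^\theta$. Restoring them costs a few matrix-vector products per timestep.

## III. Applications to General Linear Systems

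This section asks whether a linear system can be worse than the oscillator, and how common slow convergence is.

### A. The Local Rate

Consider any problem (1)–(2), and let $\theta^*$ be an interior point with $v'(\theta^*)=0<v''(\theta^*)$. Along the optimal trajectory for $\theta^*$, define the gain error $\Gamma$ and two slowdown factors:

$$\Gamma=\sum_t|M_t-\bar K_t'x_t|^2_{R_t},\qquad \sigma=1+\frac\Gamma{v''},\qquad \bar\sigma=\max\left\{\sigma,\frac{V_1^{\theta\theta}}{v''}\right\}. \tag{12}$$

**Proposition 1.** *Let $\mu=0$. If a sequence of cycles never increases the cost, and its durations $\theta^{(j)}\ne\theta^*$ converge to $\theta^*$, then*

$$\liminf_{j\to\infty}\frac{|\theta^{(j+1)}-\theta^*|}{|\theta^{(j)}-\theta^*|}\ge1-\frac2\sigma.$$

*Conversely, let $\kappa<\frac12$, and fix $\nu=\bar\sigma v''-V_1^{\theta\theta}\ge0$ at its value for $\theta^*$. Near $\theta^*$ the full step $\delta\theta=m$ is accepted, and the cycles converge with asymptotic ratio $1-1/\bar\sigma$.*

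*Proof.* See Appendix G. ∎

Each digit of accuracy therefore costs $\Omega(\sigma)$ cycles, and $O(\bar\sigma)$ cycles suffice.

### B. Fine Grids

As $T\to\infty$, the function $v$ converges locally in $C^2$, and $\Gamma$ and $V_1^{\theta\theta}$ converge locally uniformly in $\theta$ (Appendix H). In this subsection these symbols denote the limits, and $\mathcal I=(0,\infty)$. A nondegenerate local minimizer $\theta^*$ of the limit $v$ is a limit of nondegenerate local minimizers for finite $T$, and the factors (12) converge with it.

Define

$$\Lambda=\|A\|_2+\|B\|_2\|W\|_2^{1/2},\qquad \chi=\frac{v(\theta^*)-c\theta^*}{(\theta^*)^2\,v''(\theta^*)}.$$

The product $\Lambda\theta^*$ measures the duration in units of the system's time scale. The ratio $\chi$ measures the flatness of the value function.

**Theorem 3.** *In the limit $T\to\infty$, the following hold at local minimizers $\theta^*$ with $v''(\theta^*)>0$.*

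1. *Every problem (1)–(2) satisfies*
$$\bar\sigma\le5+C(n_x)\,(1+\Lambda\theta^*)^2\chi,$$
*where $C(n_x)$ depends only on the state dimension.*
2. *For all sufficiently large prescribed values of $\Lambda\theta^*$ and $\chi$, some problem with $n_x=2$ has $\sigma\ge(1+\Lambda\theta^*)^2\chi/C$, where $C$ is absolute.*
3. *Fix $(A,B,W,w)$ with $(A,B)$ stabilizable, $B\ne0$ and $W\succ0$. There are $a>0$ and a proper subspace of $\mathbb R^{n_x}$ such that, for each $x_1$ outside this subspace, $\sigma\ge e^{a\theta^*}$ whenever $\theta^*$ exceeds a threshold independent of $c$.*

*Proof.* See Appendix H. ∎

*Remark 4.* The long durations in part 3 arise from a large terminal weight and a small time penalty. Let $\bar P$ be the stabilizing solution of the algebraic Riccati equation, and suppose $wI\succ\bar P$ and $x_1\ne0$. Since the optimal terminal state is nonzero, $v(\theta)-c\theta$ strictly exceeds its limit $\frac12x_1^\top\bar Px_1$ for every $\theta\ge0$. The global minimizers therefore tend to infinity as $c\downarrow0$. By Sard's theorem they are nondegenerate for almost every $c$.

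## IV. Conclusions and Future Work

With iLQR derivatives and a fixed Armijo constant, PDDP can need order $T^2$ iterations on a linear-quadratic problem with one parameter and one stationary point. No choice of schedule, damping or regularization avoids this. For the alternating scheme the bound is tight, and restoring three inexpensive derivatives removes it. The local analysis shows that, on fine grids, the oscillator family is the worst single-mode linear case up to a factor depending on the dimension.

Several questions remain. Theorem 1 does not cover steps that combine state regularization with an arbitrary replacement of the curvature. The general upper bound is local and concerns one mode. Global upper bounds for general linear systems, and the worst case for many modes or nonlinear dynamics, are left open.

## Appendix

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on the quantities allowed in the statement being proven.

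### A. Proof of Lemma 1

Completing the square in each Bellman equation of the fixed-duration regulator and summing over $t$ gives (6).

For fixed $\theta$ the dynamics are linear and the costs are quadratic. With $\mu=0$, the $(x,u)$ part of (3) is therefore exact dynamic programming. This gives $V^{xx}_t=P_t$, $Q^{uu}_t=R_t$, $K_t=\bar K_t$ and $u_t+k_t=\bar K_tx_t$. Equation (4) becomes

$$u_t^+=(1-\epsilon)e_t+\bar K_t(\theta)x_t^++M_t\delta\theta,$$

and subtracting $\bar K_t(\theta+\delta\theta)x_t^+$ gives (7).

With $\mu=0$, the first-order recursions read $V^x_t=Q^x_t+K_t^\top Q^u_t$ and $V^\theta_t=Q^\theta_t+M_t^\top Q^u_t$. They are the chain rule for the cost-to-go of the policy (4) with $\epsilon=0$. Hence $V_1^\theta$ is the derivative of $\mathcal J^+$ in $\delta\theta$ at $\epsilon=\delta\theta=0$. Computing this derivative from (6) and (7) gives (8). ∎

### B. Proof of Lemma 2

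Backward induction gives $V^{xx}_t\succeq0$, because the $(x,u)$ block of $\nabla^2\mathcal L$ is positive semidefinite. Thus $Q^{uu}_t\succ0$ and $\lambda_t\ge0$.

Let $\mathcal V_t(\xi)$ be the quadratic form $\nabla^2V_t$ evaluated at $(\xi,1)$. Then $\mathcal V_1(0)=V_1^{\theta\theta}$ and $\mathcal V_{T+1}(\xi)=w|\xi|^2$. Let $G_t$ be the $t$-th summand of $G$, including the factor $h$. Since $\mathcal L^{\theta\theta}=0$, the form $\nabla^2Q_t$ in (3), evaluated at $(\xi_t,\eta_t,1)$, equals $G_t+\mathcal V_{t+1}(\xi_{t+1})$.

Choose $\eta_t=K_t\xi_t+M_t$. By the definition of $V_t$, the value $\mathcal V_t(\xi_t)$ equals $G_t+\mathcal V_{t+1}(\xi_{t+1})$, plus $\mu|\xi_{t+1}|^2$ if the regularization is kept in the substitution. Summing gives $V_1^{\theta\theta}\ge G(\eta)\ge\min G$.

For $\mu=0$ and arbitrary $\eta$, completing the square gives

$$G_t+\mathcal V_{t+1}(\xi_{t+1})=\mathcal V_t(\xi_t)+|\eta_t-K_t\xi_t-M_t|_{R_t}^2.$$

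Summing gives (9). ∎

### C. Proof of Lemma 3

Put $\varphi=\omega\theta h\in(0,1]$, $\alpha=e^{i\varphi}$, $b=(e^{i\varphi}-1)/(i\varphi)$ and $\beta=\theta hb$. Then

$$x_{t+1}=\alpha x_t+\beta u_t,\qquad F^\theta_t=h(i\omega x_{t+1}+u_t),\qquad h/3\le|\beta|\le2h. \tag{13}$$

Transposition corresponds to complex conjugation, denoted by $\dagger$. The Riccati recursion is scalar, with $p_{T+1}=w$ and

$$p_t=\theta h+\frac{p_{t+1}}{1+\theta h|b|^2p_{t+1}},\qquad \gamma_t=\theta(1+\theta h|b|^2p_{t+1}),\qquad \bar K_t=-\frac{\theta b^\dagger\alpha\,p_{t+1}}{\gamma_t}.$$

Hence $p_t\le w+\theta\le4$. If $p_{t+1}\ge1$, then $p_t\ge\theta h+1/(1+\theta h)\ge1$. The bounds on $\gamma_t$ follow from $\theta h\le1$.

Write the recursion as $p_t=p_{t+1}+hf(p_{t+1},\theta)$, where

$$f(p,\theta)=\theta\left(1-\frac{|b|^2p^2}{1+\theta h|b|^2p}\right).$$

Since $h\le\omega h\le\frac12$, the function $f$ is uniformly bounded in $C^3([1,4]\times\mathcal I)$, and it differs from $\theta(1-p^2)$ by $O(\omega h)$ in that norm. Differentiating the recursion twice in $\theta$ and applying the discrete Gronwall inequality bounds $p_t$ in $C^2(\mathcal I)$. The functions $\alpha$ and $b$ are also bounded in $C^2(\mathcal I)$. So are $\gamma_t$, $\bar K_t$ and $v=c\theta+p_1/2$.

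The recursion for $(p_t,p_t',p_t'')$ is an $O(\omega h)$ perturbation of Euler's method for $dp/d\tau=\theta(1-p^2)$ on $[0,1]$ and its first two variational equations. By Gronwall's inequality, $p_1$ is within $O(\omega h)$ of $p(\theta)=\coth(\theta+\frac12\ln3)$ in $C^2(\mathcal I)$. The limit $v_\infty=\theta/10+p/2$ satisfies

$$v_\infty'=\tfrac1{10}-\tfrac12(p^2-1),\qquad v_\infty''=p(p^2-1)>\tfrac1{50}\ \text{ on }\mathcal I,\qquad v_\infty'(0.9)<0<v_\infty'(1.1).$$

The claims about $v$ follow for $C_0$ large. Finally, stationarity in the controls forces $e=0$, and then $\partial_\theta\mathcal J=v'$. ∎

### D. Proof of Lemma 4

*Step 1: a growth estimate.* The cost bound gives $\|x\|^2+\|u\|^2\le4\bar J$. Let $y_t=\alpha^{1-t}x_t$ be the state in the rotating frame. By (13) and the Cauchy-Schwarz inequality,

$$|y_{t+1}-1|\le2h\sum_{j\le t}|u_j|\le4\sqrt{th\bar J}.$$

Thus $|x_t|\le C$ for all $t$. Let $\tau=\min\{1,1/(64\bar J)\}$ and $N=\lfloor\tau T/2\rfloor$. Then $\operatorname{Re}y_{t+1}\ge\frac12$ for $t\le2N$, and $Nh\ge\tau/4$ if $\omega_0$ is large.

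Suppose complex sequences $z$ and $r$ satisfy, with one fixed sign and real numbers $a_t\ge1$,

$$z_{t+1}-z_t=\pm h(i\omega a_ty_{t+1}+r_t),\qquad 1\le t<2N. \tag{14}$$

Summing $N$ consecutive equations and taking imaginary parts gives $|z_{t+N}-z_t|\ge Nh\omega/2-\|r\|$ for $1\le t\le N$. Multiply by $h$, sum over these $t$, and use $h\sum_t|z_t|\le\|z\|$. The result is

$$\|z\|+\|r\|\ge(Nh)^2\omega/2\ge\tau^2\omega/32. \tag{15}$$

*Step 2: the curvature.* For any $\eta$, the sequence $z_t=\alpha^{1-t}\xi_t$ satisfies (14) with $a_t=1$ and $|r_t|\le2|\eta_t|+|u_t|$. By (15), $\|\xi\|+2\|\eta\|\ge\tau^2\omega/32-C$. Since $\theta\ge\frac12$,

$$G(\eta)\ge\tfrac14\big(\|\xi\|^2+\|\eta\|^2\big)-C\ge\omega^2/C$$

for $\omega_0$ large. For $\eta=0$, equation (13) gives $|\xi_t|\le C\omega$ for all $t$, so $G(0)\le C\omega^2$.

*Step 3: the gain.* Let $\mu=0$. Equation (9) with $\eta=0$ gives $\|K\xi+M\|^2\le2G(0)$. As $K_t$ is bounded, $\|M\|\le C\omega$.

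For the lower bound, put $s_t=V^{x\theta}_{t+1}+p_{t+1}F^\theta_t$. The backward pass gives

$$h\gamma_tM_t=-(hu_t+\beta^\dagger s_t),\qquad V_t^{x\theta}=hx_t+\alpha^{-1}(s_t+p_{t+1}\beta M_t).$$

The first identity implies $\|s\|\le C(1+\|M\|)$. The second implies, for $t<T$,

$$s_t=\alpha^{-1}s_{t+1}+hp_{t+1}(i\omega x_{t+1}+u_t)+hx_{t+1}+\alpha^{-1}p_{t+2}\beta M_{t+1}.$$

Hence $z_t=\alpha^{-t}s_t$ satisfies (14) with $a_t=p_{t+1}$ and, setting $r_T=0$, with $\|r\|\le C(1+\|M\|)$. By (15), $C(1+\|M\|)\ge\omega$. This proves the claim for $\omega_0$ large. ∎

### E. Proof of Theorem 1

In an admissible iteration both terms of $\Pi$ are nonnegative. All iterates therefore have cost at most $\bar J$, and Lemma 4 applies to each of them. The main step is to show that every iteration satisfies

$$\omega^2\delta\theta^2\le C(\Pi+|\delta\theta|). \tag{16}$$

*Type (A).* By Lemmas 2 and 4, and since $\epsilon_\theta\le1$,

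$$\Pi\ge\epsilon_\theta(V_1^{\theta\theta}+\nu)m^2\ge(\min G)\,\delta\theta^2\ge\omega^2\delta\theta^2/C.$$

*Type (B).* Let $\langle a,b\rangle_\theta=h\sum_t\gamma_t(\theta)\operatorname{Re}(a_t^\dagger b_t)$. By Lemma 3, its norm $\|\cdot\|_\theta$ is uniformly equivalent to $\|\cdot\|$. The cost bound and (6) show that $\|x\|$, $\|x^+\|$, $\|e\|$ and $\|e^+\|$ are at most $C$.

Put $\Delta=-\epsilon e+M\delta\theta$. By (7) and Lemma 3, $\|e^+-(e+\Delta)\|\le C|\delta\theta|$. Since $v$ and $\gamma_t$ are uniformly Lipschitz, (6) gives

$$\mathcal J^+-\mathcal J=\langle e,\Delta\rangle_\theta+\tfrac12\|\Delta\|_\theta^2+O(|\delta\theta|).$$

By Lemma 1, $\sum_t\lambda_t=\|e\|_\theta^2$ and $V_1^\theta=\langle e,M\rangle_\theta+O(1)$. Therefore

$$\Pi=-\langle e,\Delta\rangle_\theta+O(|\delta\theta|).$$

The implied constants depend only on $\bar J$. As $\mathcal J^+\le\mathcal J$, these two identities give $\|\Delta\|_\theta^2\le2\Pi+C|\delta\theta|$. Also $\|\epsilon e\|_\theta^2\le\epsilon\|e\|_\theta^2\le\Pi$. Hence

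$$\|M\|_\theta^2\,\delta\theta^2\le2\|\Delta\|_\theta^2+2\|\epsilon e\|_\theta^2\le6\Pi+C|\delta\theta|,$$

and Lemma 4 gives (16).

*Summation.* Inequality (16) implies $|\delta\theta|\le C(\sqrt\Pi/\omega+1/\omega^2)$. Since $\mathcal J\ge0$, the test (5) gives $\sum_j\Pi^{(j)}\le\bar J/\kappa$. Thus $\sum_{j<k}\sqrt{\Pi^{(j)}}\le\sqrt{k\bar J/\kappa}$, which proves (11).

If the left side of (11) is at least $d/2$, one of the two terms on the right is at least $d/4$. Since $d\le\frac32$ and $\kappa<1$, either case gives $k\ge\kappa d^2\omega^2/C$. ∎

### F. Proof of Theorem 2

After the control step, $e=0$, $\mathcal J=v(\theta)\le3$ and $V_1^\theta=v'(\theta)$. Lemma 4 applies with $\bar J=3$. Lemma 3 gives

$$|\theta-\theta^*|/100\le|v'(\theta)|\le C|\theta-\theta^*|.$$

*Part 1.* Since $\mathcal J^+\le3$, the norm $\|x^+\|$ is bounded. By (7), $\|e^+\|\ge(\|M\|-C)|\delta\theta|\ge\omega|\delta\theta|/C$ for $\omega_0$ large. Convexity of $v$ and (6) give

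$$0\ge\mathcal J^+-\mathcal J\ge v'(\theta)\delta\theta+\omega^2\delta\theta^2/C,$$

which proves the claim.

*Parts 2 and 3.* Let $\tilde M$ and $H$ be the gain and curvature used in the parameter step. Put $g=\omega$ in part 2 and $g=1$ in part 3. In each case,

$$\|\tilde M\|\le Cg,\qquad g^2/C\le H\le Cg^2. \tag{17}$$

In part 2 this is Lemma 4, and for $\tilde M=0$, $H=1$ it is immediate. Restoring the second derivatives does not change the control step, because $F$ is linear in $(x,u)$. At optimal controls $Q^u_t=0$, so the full backward pass is the twice differentiated Bellman recursion. It returns $\tilde M_t=\bar K_t'x_t$ and $H=v''$, and Lemma 3 gives (17).

A trial step uses $u_t^+=\bar K_t(\theta)x_t^++\tilde M_t\delta\theta$. By (13),

$$|x^+_{t+1}|\le(1+Ch)|x_t^+|+2h|\tilde M_t||\delta\theta|,$$

so $|x_t^+|\le C(1+g|\delta\theta|)$. Equation (7), with $\tilde M$ in place of $M$ and $|\delta\theta|\le\frac32$, gives $\|e^+\|\le Cg|\delta\theta|$. Therefore

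$$\mathcal J^+\le v(\theta)+v'(\theta)\delta\theta+Cg^2\delta\theta^2.$$

Let $\hat m$ be the clipped value of $-v'/H$, and let $\delta\theta=\epsilon_\theta\hat m$. By (17), the last term is at most $C\epsilon_\theta|v'\delta\theta|$. The test (5) thus holds whenever $\epsilon_\theta\le1/(2C)$, so backtracking returns an $\epsilon_\theta$ bounded below by a positive constant.

Since $\theta^*\in\mathcal I$,

$$|\hat m|\ge\min\{|v'|/H,\ |\theta-\theta^*|\}\ge|\theta-\theta^*|/(Cg^2).$$

Convexity gives $|v'||\theta-\theta^*|\ge v(\theta)-v(\theta^*)$. Consequently,

$$v(\theta+\delta\theta)\le\mathcal J^+\le v(\theta)-\kappa\epsilon_\theta|v'\hat m|\le v(\theta)-\frac{v(\theta)-v(\theta^*)}{Cg^2}.\qquad∎$$

### G. Proof of Proposition 1

Start a parameter step from $e=0$. By (6) and (7), as $(\theta,\delta\theta)\to(\theta^*,0)$,

$$\mathcal J^+-\mathcal J=v'(\theta)\delta\theta+\tfrac12\big(\sigma v''(\theta^*)+o(1)\big)\delta\theta^2.$$

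Also $v'(\theta)=(v''(\theta^*)+o(1))(\theta-\theta^*)$. Thus $\mathcal J^+\le\mathcal J$ forces $|\delta\theta|\le(2/\sigma+o(1))|\theta-\theta^*|$, which is the first claim.

With the stated $\nu$, one has $m=-(1/\bar\sigma+o(1))(\theta-\theta^*)$. The full step changes the cost by

$$-\Big(1-\frac\sigma{2\bar\sigma}+o(1)\Big)|v'm|.$$

Since $\sigma\le\bar\sigma$ and $\kappa<\frac12$, it passes (5) near $\theta^*$. The error is then multiplied by $1-1/\bar\sigma+o(1)$. ∎

### H. Proof of Theorem 3

*The limit.* Let $S$ solve

$$S'=A^\top S+SA+W-SBB^\top S,\qquad S(0)=wI.$$

Dots denote derivatives in physical time $s\in[0,\theta]$. Put $P(s)=S(\theta-s)$ and $A_c(s)=A-BB^\top P(s)$. The optimal trajectory and its costate $q=Px$ satisfy

$$\dot x=A_cx,\qquad u=-B^\top q,\qquad -\dot q=Wx+A^\top q.$$

One has $F^x=I+\theta hA+O(h^2)$, $F^u=\theta hB+O(h^2)$ and $F^\theta=h(Ax+Bu)+O(h^2)$. The recursions for $P_t$, the optimal $x_t$, their $\theta$-derivatives, $V^{x\theta}_t$ and $V_t^{\theta\theta}$ are therefore consistent one-step discretizations of smooth differential equations. Apart from the Riccati equation these equations are linear, so all solutions exist on the whole interval. The recursions converge, uniformly for $\theta$ in compact subsets of $(0,\infty)$.

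In the limit, $v=c\theta+E$ with $E=\frac12x_1^\top S(\theta)x_1$. By (3), the limit $n(s)$ of $\theta V_t^{x\theta}$ satisfies

$$-\dot n=A_c^\top n+P\dot x+Wx-PBu,\qquad n(\theta)=0,\qquad \theta M=-u-B^\top n.$$

Since $-\dot q=A_c^\top q+Wx-PBu$, the difference $\zeta=n-q$ satisfies

$$-\dot\zeta=A_c^\top\zeta+P\dot x,\qquad \zeta(\theta)=-wx(\theta),\qquad \theta M=-B^\top\zeta. \tag{18}$$

The limit of $\theta\bar K_t'x_t$ is $-(\theta-s)B^\top S'(\theta-s)x(s)$. Hence

$$\theta^2\Gamma=\int_0^\theta\big|B^\top\zeta(s)-(\theta-s)B^\top S'(\theta-s)x(s)\big|^2ds. \tag{19}$$

*Part 1.* For a pair of functions $(\xi,\eta)$, define

$$\mathcal N(\xi,\eta)=\int_0^\theta(\xi^\top W\xi+|\eta|^2)\,ds+w|\xi(\theta)|^2.$$

Let $z=(x,u)$ be the optimal pair and $y=(W^{1/2}x,u)$. Then $\mathcal N(z)=2E$.

For finite $T$, take $\eta$ in (9) to be the $\theta$-derivative of the optimal controls. Then $\eta_t-K_t\xi_t=\bar K_t'x_t$, so $G(\eta)=V_1^{\theta\theta}+\Gamma$. Young's inequality applied to the cross term of $G$ gives $-2E/\theta^2\le G\le2\mathcal N+2E/\theta^2$ for every variation, with the discrete versions of $E$ and $\mathcal N$. In particular $V_1^{\theta\theta}\ge-2E/\theta^2$. Passing to the limit yields

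$$\max\{\Gamma,V_1^{\theta\theta}\}\le2\mathcal N(\tilde z)+4E/\theta^2, \tag{20}$$

where $\tilde z$ is the $\theta$-derivative of $z$ at fixed $s/\theta$.

Write $\tilde z=(s/\theta-1)\dot z+\hat z$, with $\hat z=(\partial_s+\partial_\theta)z$. The first summand vanishes at $s=\theta$, so

$$\mathcal N(\tilde z)\le2\int_0^\theta|\dot y|^2ds+2\mathcal N(\hat z). \tag{21}$$

The optimal feedback depends only on $\theta-s$. Thus $\hat z$ is the optimal pair for the initial state $\dot x(0)$, and $\mathcal N(\hat z)=\dot x(0)^\top S(\theta)\dot x(0)$. Differentiating the Riccati, state and costate equations gives

$$v''=x_1^\top S'(\theta)\dot x(0),\qquad \dot q(0)=S(\theta)\dot x(0)-S'(\theta)x_1,\qquad \frac d{ds}(\dot q^\top\dot x)=-|\dot y|^2.$$

It follows that

$$\mathcal N(\hat z)=v''+\int_0^\theta|\dot y|^2ds+(\dot q^\top\dot x)(\theta). \tag{22}$$

Since $q(\theta)=wx(\theta)$, the state and costate equations also give

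$$(\dot q^\top\dot x)(\theta)=\big(-y^\top\dot y+x^\top WBu-w\,x^\top A^2x\big)(\theta). \tag{23}$$

It remains to bound $\dot y$ and the endpoint values. The pair $(x,q)$ solves the linear system with matrix

$$\begin{bmatrix}A&-BB^\top\\-W&-A^\top\end{bmatrix}.$$

Its eigenvalues have modulus at most $\Lambda$. To see this, rescale $q$ so that the off-diagonal blocks have equal norms; if one of them vanishes, the matrix is block triangular. Each component of $y$ therefore solves a scalar constant-coefficient equation of order $2n_x$ whose characteristic roots have modulus at most $\Lambda$.

On any interval $I$ of length $\ell$ with $\Lambda\ell\le1$, such functions satisfy

$$\sup_I\big(|y|^2+\ell^2|\dot y|^2\big)\le\frac{C(n_x)}\ell\int_I|y|^2ds. \tag{24}$$

Indeed, rescale to $\ell=1$ and treat one component. Its roots lie in the closed unit disk, and its initial data can be normalized to the unit sphere. On this compact set both sides are continuous and the integral is positive.

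Divide $[0,\theta]$ into $\lfloor\Lambda\theta\rfloor+1$ equal intervals of length $\ell$. Then $\Lambda\le1/\ell\le(1+\Lambda\theta)/\theta$ and $\ell\le\theta$. Use (24) together with

$$\int_0^\theta|y|^2ds+w|x(\theta)|^2=2E,\qquad |x^\top WBu|\le\Lambda|y|^2.$$

These bound $\int_0^\theta|\dot y|^2ds$ and each term of (23) by $C(n_x)E/\ell^2$. Equations (20)–(22) now give

$$\max\{\Gamma,V_1^{\theta\theta}\}\le4v''+C(n_x)(1+\Lambda\theta)^2E/\theta^2.$$

Dividing by $v''$ at $\theta^*$ proves part 1.

*Part 2.* Take the oscillator with terminal weight $w\in(1,2]$. Then $S=pI$, where $p'=1-p^2$ and $p(0)=w$. Choose $c=\frac12(p(1)^2-1)$, which lies in $(0,\frac1{10})$. This gives

$$\theta^*=1,\qquad \Lambda=\omega+1,\qquad v''(1)=p(1)\big(p(1)^2-1\big),\qquad \chi=\frac1{2(p(1)^2-1)}.$$

The ratio $\chi$ is independent of $\omega$, is continuous in $w$, and tends to infinity as $w\downarrow1$. All sufficiently large values of $\Lambda\theta^*$ and $\chi$ are therefore attained.

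The proofs of the first paragraph of Lemma 3 and of Lemma 4 use only $w\in[1,2]$ and $c\in[0,\frac1{10}]$. They give $\|M\|\ge\omega/C$ and $\|\bar K'x\|\le C$. Thus $\Gamma\ge\omega^2/C$ for large $\omega$, uniformly in $w$ and $T\ge2\omega$. Since $1/v''(1)=2\chi/p(1)\ge\chi$, part 2 follows.

*Part 3.* The following standard fact is used [17]. If $(A,B)$ is stabilizable, $W\succ0$ and $S(0)\succeq0$, then $S(r)$ converges exponentially to the stabilizing solution $\bar P\succ0$ of the algebraic Riccati equation, and $\bar A=A-BB^\top\bar P$ is Hurwitz.

By the Riccati equation, $S'$ and $S''$ also decay exponentially. Choose $a>0$ so that $S(r)-\bar P$, $S'(r)$, $S''(r)$ and $e^{r\bar A}$ are all $O(e^{-2ar})$. In particular, $v''(\theta)\le Ce^{-2a\theta}$.

Let $\Phi(r,s)$ be the transition matrix of $A_c$. The integral of $\|A_c-\bar A\|_2$ over $[0,\theta]$ is bounded uniformly in $\theta$. Gronwall's inequality therefore gives $\|\Phi(r,s)\|_2\le Ce^{-2a(r-s)}$ for $r\ge s$. For fixed $r$ and $s$, $\Phi(r,s)\to e^{(r-s)\bar A}$ as $\theta\to\infty$.

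By (18) and dominated convergence, for each fixed $s$,

$$\zeta(s)=-w\Phi(\theta,s)^\top x(\theta)+\int_s^\theta\Phi(r,s)^\top P(r)\dot x(r)\,dr\ \longrightarrow\ Y\bar Ae^{s\bar A}x_1,$$

where $Y=\int_0^\infty e^{r\bar A^\top}\bar Pe^{r\bar A}dr\succ0$. The second term inside the norm in (19) tends to zero for each fixed $s$. Fatou's lemma gives

$$\liminf_{\theta\to\infty}\theta^2\Gamma\ge\int_0^\infty|B^\top Y\bar Ae^{s\bar A}x_1|^2ds.$$

The right side is positive whenever $x_1\notin\ker(B^\top Y\bar A)$. This kernel is a proper subspace, because $B\ne0$ and $Y\bar A$ is invertible. For such $x_1$ and all large $\theta$ with $v''(\theta)>0$,

$$\Gamma/v''\ge e^{2a\theta}/(C\theta^2)\ge e^{a\theta}.$$

Neither $\Gamma$ nor $v''$ depends on $c$, so the threshold does not depend on $c$. ∎
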